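# The Minimax Cost of Aggregating Bayesian Experts on Nonstationary Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of aggregating Bayesian update rules depends on the score used to evaluate them. On a nonstationary stream, this cost must be controlled on every time interval. We determine it for every score, bounded or not, under a convexity condition alone. Let $V(r)$ be the largest reduction in expected score obtainable from an average of $r$ nats of information about the outcome. With $K$ experts and $T\ge\log_2K$ rounds, the minimax interval regret is $TV(\log K/T)+\sum_{t\le T}V(1/t)$, up to universal constants. The same function gives the minimax regret against switching experts, and one algorithm adapts to all segmentations at once. For bounded scores, we also characterize every achievable trade-off between short and long intervals. Applications give matching upper and lower bounds for the mean loss, the annealed loss and a family of intermediate scores.

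## 1 Introduction

A Bayesian online learner can avoid committing to one prior or learning rate by running several update rules and combining their posteriors. Jun and Ohn (2026) study this approach with fixed-share weights. On an interval of length $n$, their suitably tuned aggregate has regret $O(\sqrt{n\log(Kn)})$ when posteriors are scored by a bounded mean loss. It has regret $O(\gamma^{-1}\log(Kn))$ when they are scored by the annealed loss. They attribute the difference to the per-round gap between the learner's score and the mix loss.

These are upper bounds for two scores and one algorithm. They raise a general question: does the per-round gap determine the best possible regret on a changing stream, and if so, how? Sharp answers are known for logarithmic and linear losses. To our knowledge, none is known for a general score.

We show that the gap does determine the regret, but only through its values at all temperatures. These values are summarized by a concave function $V$, the value of information. The minimax interval regret is of order

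$$
\alpha(T):=T\,V\Big(\frac{\log K}{T}\Big)+\sum_{t=1}^{T}V\Big(\frac1t\Big). \tag{1}
$$

The first term is the cost of identifying a fixed expert. The second is the cost of not knowing when that expert starts to be good. It does not depend on $K$, and every time scale contributes to it.

The paper makes the following contributions.

- We prove that (1) is the minimax interval regret up to universal constants. No boundedness, smoothness or strong convexity is assumed.
- We give one algorithm whose regret on any segmentation $\mathcal I_1,\mathcal I_2,\dots$ is $O(\sum_i\alpha(|\mathcal I_i|))$. We deduce the minimax regret with $m$ switches.
- For bounded scores, we characterize the regret guarantees that can hold on all interval lengths simultaneously. They are generated by a one-parameter family.
- For the annealed loss with losses in $[0,1]$ and $\gamma\le1$, we show that the minimax interval regret is of order $\min\{\sqrt{T\log K},\ \gamma^{-1}\log(K+\gamma^2T)\}$. A mixture of the experts' posteriors attains it.

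Section 2 gives the setting and related work. Section 3 describes the algorithms, Section 4 states the main results, and Section 5 applies them to Bayesian scores. Section 6 concludes. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $[K]=\{1,\dots,K\}$ and $s\wedge t=\min\{s,t\}$. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. Shannon entropy, Kullback–Leibler divergence and chi-squared divergence are denoted by $\mathrm{Ent}$, $\mathrm{KL}$ and $\chi^2$. The soft minimum at temperature $\lambda>0$ is

$$
\operatorname{smin}_\lambda(x_1,\dots,x_n)=-\lambda\log\Big(\frac1n\sum_{i=1}^ne^{-x_i/\lambda}\Big).
$$

It is nondecreasing in each $x_i$ and in $\lambda$, and it is at most $\min_ix_i+\lambda\log n$.

### 2.2 Online expert aggregation

A *score* is a function $S:\mathcal Q\times\mathcal Y\to\mathbb R$ with $\inf_qS(q,y)>-\infty$ for each $y$. Elements of $\mathcal Q$ are called *reports*. For Bayesian experts, they are distributions over a parameter space.

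In round $t$, each of $K\ge2$ experts announces a report $q_{t,k}$. The learner announces $q_t$, and the outcome $y_t$ is revealed. The experts' reports and the outcomes are arbitrary. The regret on an interval $\mathcal I$ is

$$
\mathcal R(\mathcal I)=\sum_{t\in\mathcal I}S(q_t,y_t)-\min_{k\in[K]}\sum_{t\in\mathcal I}S(q_{t,k},y_t).
$$

Taking the infimum over strategies and the supremum over sequences defines three minimax values:

- $\mathrm{Stat}_T(K)$, for $\mathcal R([T])$;
- $\mathrm{Int}_T(K)$, for $\max_{\mathcal I\subset[T]}\mathcal R(\mathcal I)$;
- $\mathrm{Sw}_{T,m}(K)$, for the maximum of $\sum_i\mathcal R(\mathcal I_i)$ over partitions of $[T]$ into at most $m+1$ intervals.

All distributions on $\mathcal Y$ below are finitely supported. The Bayes risk $H(P)=\inf_q\mathbb E_PS(q,\cdot)$ is finite and concave. It is continuous on the simplex over any finite subset of $\mathcal Y$. Indeed, an infimum of linear functions is upper semicontinuous, and a finite concave function on a simplex is lower semicontinuous (Rockafellar, 1970, Theorem 10.2).

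Call $g:\mathcal Y\to\mathbb R$ *attainable* if $\mathbb E_Pg\ge H(P)$ for every $P$. We impose the following condition throughout.

**Assumption 1 (Convexity).** For every attainable $g$, some report $q$ satisfies $S(q,\cdot)\le g$.

By the minimax theorem and the finite intersection property, this holds when $\mathcal Q$ is compact and convex and each $S(\cdot,y)$ is convex and lower semicontinuous. It also holds for the logarithmic score on positive distributions over a finite alphabet.

### 2.3 The value of information

An *experiment* is a finite decomposition $P=\sum_uw_uP_u$ with positive probability weights. Its value and its information are

$$
\mathrm{val}=H(P)-\sum_uw_uH(P_u),\qquad I=\sum_uw_u\mathrm{KL}(P_u\|P).
$$

Define

$$
\delta(\lambda)=\sup_{\text{experiments}}(\mathrm{val}-\lambda I),\qquad V(r)=\inf_{\lambda>0}\{\lambda r+\delta(\lambda)\}\quad(r>0).
$$

Thus $V$ is the least concave nondecreasing function for which $\mathrm{val}\le V(I)$ always holds. We exclude the degenerate cases by assuming $0<V(1)<\infty$.

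Since $\delta\ge0$, the ratio $V(r)/r$ is nonincreasing. Hence $V$ is subadditive and $V(I)\le V(r)+IV(r)/r$, which gives

$$
\delta\big(V(r)/r\big)\le V(r). \tag{2}
$$

Also, $\alpha(n)$ is nondecreasing and $\alpha(n)/n$ is nonincreasing. In particular, $\alpha$ is subadditive.

The next lemma identifies $\delta$ with the worst-case per-round gap.

**Lemma 1 (Mixability gap).** *Suppose $\delta(\lambda)<\infty$. For attainable $g_1,\dots,g_n$ and positive probability weights $w$, the function*

$$
-\lambda\log\sum_iw_ie^{-g_i/\lambda}+\delta(\lambda)
$$

*is attainable. No smaller constant has this property, even when the $g_i$ are scores of reports.*

Consequently, if the round-$t$ increments of $F_1(t),\dots,F_n(t)$ are attainable functions of $y_t$, so is the increment of $\operatorname{smin}_\lambda(F_1(t),\dots,F_n(t))+t\delta(\lambda)$. To see this, take $w_i\propto e^{-F_i(t-1)/\lambda}$.

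### 2.4 Further related work

**Static regret.** The fast and slow regimes go back to Vovk (1998) and Haussler, Kivinen and Warmuth (1998). Kalnishkan and Vyugin (2008) characterize sublinear regret. Audibert (2009), Rakhlin and Sridharan (2015), and van Erven et al. (2015) obtain intermediate rates under variance or curvature conditions. The mixability gap is central in de Rooij et al. (2014). Van Erven, Reid and Williamson (2012) relate mixability to the curvature of $H$ relative to entropy. The value of information is a classical notion (DeGroot, 1962; Stratonovich, 1965).

We use the static rate $TV(\log K/T)$ as an ingredient and include its proof. Our subject is what nonstationarity adds to it.

**Interval and switching regret.** Fixed share is due to Herbster and Warmuth (1998), and adaptive regret was developed by Hazan and Seshadhri (2009). The closest earlier result is by Adamskiy et al. (2016), who prove that fixed share is optimal on intervals for the mix loss. For bounded linear losses, Daniely, Gonen and Shalev-Shwartz (2015) and Jun et al. (2017) give guarantees on all interval lengths. Bounds for all segmentations are known for logarithmic loss (Koolen and de Rooij, 2013) and at the square-root rate (Pasteris et al., 2024). These results treat particular curvature classes.

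**Techniques.** We borrow several ideas.

- Dyadic mixing is as in partition tree weighting (Veness et al., 2013), although our temperature changes with the level.
- A sleeping expert follows the learner, as in Chernov and Vovk (2009). Our third algorithm also uses their supermartingale approach.
- The scale selection in Algorithm 2 is standard in interpolation theory (Brudnyi and Krugljak, 1991).
- The lower bounds use hypercube constructions (Audibert, 2009) and changes of measure from quickest detection (Lai, 1998).

## 3 Multiscale aggregation of experts

### 3.1 Tree aggregation

**Algorithm 1.** Round the horizon up so that $T=2^d$, and set

$$
r_h=\max\{2^{-h},(\log K)/T\},\qquad\mu_h=V(r_h)/r_h\qquad(0\le h\le d).
$$

The temperatures $\mu_h$ are nondecreasing in $h$.

In each round, the learner chooses an attainable $g_t$ and a report with $S(q_t,\cdot)\le g_t$. Put $G(t)=\sum_{u\le t}g_u(y_u)$ and $L_k(t)=\sum_{u\le t}S(q_{u,k},y_u)$. Following the learner through round $s$, and expert $k$ afterwards, is charged

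$$
X_{s,k}(t)=G(s\wedge t)+L_k(t)-L_k(s\wedge t).
$$

For a dyadic block $B=(a,b]$ of length $2^h$, define

$$
M_{B,k}(t)=\min_{a\le s<b}X_{s,k}(t),\qquad M_B(t)=\operatorname{smin}_{\mu_h}\big(M_{B,1}(t),\dots,M_{B,K}(t)\big).
$$

Define $F_B(t)$ for $t\le b$ recursively. Set $F_B(t)=G(t)$ for $t\le a$. If $h=0$, set $F_B(b)=M_B(b)+\delta(\mu_0)$.

If $h\ge1$, let $B'=(a,c]$ and $B''=(c,b]$ be the halves of $B$, and write $\mu=\mu_{h-1}$. Extend $F_{B'}$ past $c$ and then combine the halves:

$$
F_{B'}(t)=F_{B'}(c)+M_{B'}(t)-M_{B'}(c)+(t-c)\delta(\mu),\qquad c<t\le b, \tag{3}
$$

$$
F_B(t)=\operatorname{smin}_\mu\big(F_{B'}(t),F_{B''}(t)\big)+(t-a)\delta(\mu),\qquad a\le t\le b. \tag{4}
$$

The learner chooses $g_t$ so that $F_{(0,T]}(t)=G(t)$ whichever outcome occurs. Appendix B.2 shows that such an attainable function exists.

### 3.2 Layered aggregation

**Algorithm 2.** Set $n_0=1$. Given $n_i<T$, let $n_{i+1}$ be the smallest $n\in(n_i,T]$ satisfying

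$$
\alpha(n)\ge2\alpha(n_i)\qquad\text{and}\qquad\frac{\alpha(n)}n\le\frac{\alpha(n_i)}{2n_i}. \tag{5}
$$

If there is no such $n$, set $n_{i+1}=T$. Stop at $n_d=T$.

Layer $i$ runs Algorithm 1 with horizon $n_i$, restarting every $n_i$ rounds. Its $K+1$ experts are the original experts and layer $i-1$. Layer $0$ uses a duplicate expert in place of a lower layer. The learner reports the output of layer $d$.

### 3.3 Ladder aggregation for bounded scores

**Algorithm 3.** Suppose $0\le S\le1$, so that $V\le1$. Fix a memory length $N=2^d$, and put

$$
\lambda_h=2^hV(2^{-h})/V(1),\qquad w_h=4^{h-d}/K\qquad(0\le h\le d).
$$

Then $1=\lambda_0\le\lambda_1\le\cdots$, and (2) gives $\delta(\lambda_h)\le V(2^{-h})$.

Maintain weights $W_{h,k}$, initially zero. At each time $t=0,1,\dots$, before round $t+1$, perform this *sharing step*.

1. If $N$ divides $t$, halve every weight.
2. For $h=0,\dots,d$ in order, do the following for each $k$ if $2^h$ divides $t$. Move half of $W_{h,k}$ to $W_{h+1,k}$, unless $h=d$. Then add $w_h$ to $W_{h,k}$.

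In round $t$, define $g_t(y)$ as the unique solution $x$ of

$$
\sum_{h,k}W_{h,k}\exp\Big(\frac{x-S(q_{t,k},y)-2\delta(\lambda_h)}{4\lambda_h}\Big)=\sum_{h,k}W_{h,k}. \tag{6}
$$

Appendix B.5 shows that $g_t$ is attainable. Report $q_t$ with $S(q_t,\cdot)\le g_t$. After seeing $y_t$, multiply each weight by its exponential factor in (6), evaluated at $(g_t(y_t),y_t)$.

## 4 Minimax regret bounds for expert aggregation

### 4.1 Interval regret

**Theorem 2 (Minimax interval regret).** *There is a universal $c>0$ such that, for every score and all $T\ge\log_2K$,*

$$
c\,\alpha(T)\le\mathrm{Int}_T(K)\le18\,\alpha(T).
$$

*Algorithm 1 attains the upper bound for every $T\ge1$.*

Interval regret can therefore be computed from static regret alone.

**Corollary 3 (Cost of nonstationarity).** *For $T\ge\log_2K$,*

$$
\mathrm{Int}_T(K)\asymp\mathrm{Stat}_T(K)+\sum_{j\ge0:\,2^j\le T}\mathrm{Stat}_{2^j}(2).
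$$

*The ratio $\mathrm{Int}_T(2)/\mathrm{Stat}_T(2)$ is bounded in $T$ if and only if there are $a,c>0$ such that $\mathrm{Stat}_{T'}(2)\ge c(T'/T)^a\,\mathrm{Stat}_T(2)$ for all $T'\ge T$.*

### 4.2 Switching regret

**Theorem 4 (All segmentations).** *For every partition of $[T]$ into intervals, Algorithm 2 satisfies*

$$
\sum_i\mathcal R(\mathcal I_i)\lesssim\sum_i\alpha(|\mathcal I_i|).
$$

*For $1\le m\le T/\log_2K$,*

$$
\mathrm{Sw}_{T,m}(K)\asymp T\,V\Big(\frac{m\log K}T\Big)+m\sum_{t\le T/m}V\Big(\frac1t\Big).
$$

Thus not knowing the number of switches costs only a universal factor.

### 4.3 All interval lengths simultaneously

Controlling each interval separately is harder than controlling their sum. For a power of two $N$, define

$$
\beta_N(n)=n\,V\Big(\frac1N+\frac{\log(K+N/n)}n\Big)+\sum_{t=1}^nV\Big(\frac1t\Big).
$$

**Theorem 5 (Achievable regret profiles).** *Suppose $0\le S\le1$. The following hold with constants depending only on a positive lower bound for $V(1)$.*

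1. *Algorithm 3 satisfies $\mathcal R(\mathcal I)\lesssim\beta_N(|\mathcal I|)$ on every interval of an infinite stream.*
2. *Given any strategy and horizon $T$, let $b(n)$ be its worst-case regret over intervals in $[T]$ of length at most $n$. There is a single $N$ such that $b(n)\gtrsim\beta_N(n)$ for all $n\le T$.*

Up to constants, every strategy is therefore matched at all interval lengths by one instance of Algorithm 3.

**Remark 6 (Boundedness).** Part 1 can fail for unbounded scores. Take $\mathcal Q=(0,1]$, $S(q,0)=q$ and $S(q,1)=1/q$. Here $0\le H\le1$, so $\beta_N(1)\le2$. Uniform continuity of $H$ gives $V(0+)=0$, so $\beta_N(N)=o(N)$. But bounded one-round regret against the report $1$ keeps $q_t$ away from zero. This forces linear regret against reports near zero on the all-zero stream.

### 4.4 Discussion

Fixed share uses one temperature. Its standard analysis, combined with Lemma 1, gives a bound of order $TV(\log(KT)/T)$. This charges all $\log T$ nats needed to locate a change at the temperature suited to the whole horizon. Algorithm 1 resolves the location one bit at a time, and charges the bit at scale $2^h$ only $O(2^hV(2^{-h}))$. It pays for the identity of the expert once.

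The lower bound shows that these charges must be added. The stream contains many false alarms, each passing through successively longer stages. Few false alarms reach a long stage, so they all fit within the horizon. A true change passes through every stage, and at each one it still looks like a false alarm.

## 5 Application to Bayesian scores

Let $\Theta$ be a finite parameter space with at least two points. Reports are distributions on $\Theta$, and outcomes are loss functions $\ell:\Theta\to[0,1]$. Both score families below are convex and continuous in the report and take values in $[0,1]$. No constant depends on $|\Theta|$.

### 5.1 Mean and annealed losses

For $0<\gamma\le1$, the annealed loss is

$$
\Lambda_\gamma(q,\ell)=-\gamma^{-1}\log\mathbb E_{\theta\sim q}e^{-\gamma\ell(\theta)}.
$$

The mean loss $\Lambda_0(q,\ell)=\mathbb E_q\ell$ is its limit as $\gamma\to0$. We use the convention $1/0=\infty$.

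**Theorem 7 (Mean and annealed losses).** *Uniformly in $\gamma\in[0,1]$, we have $V(r)\asymp\min\{\sqrt r,r/\gamma\}$ for $r\le1$. Hence, in the ranges of Theorems 2 and 4,*

$$
\mathrm{Int}_T(K)\asymp\min\Big\{\sqrt{T\log K},\ \frac{\log(K+\gamma^2T)}\gamma\Big\},
$$

$$
\mathrm{Sw}_{T,m}(K)\asymp\min\Big\{\sqrt{mT\log K},\ \frac m\gamma\log\Big(K+\frac{\gamma^2T}m\Big)\Big\}.
$$

For fixed $\gamma>0$, the $\log T$ in the annealed-loss bound of Jun and Ohn is thus necessary even for bounded losses. For $\gamma\lesssim T^{-1/2}$, including the mean loss, it can be removed.

The upper bounds hold on any parameter space and are attained by posterior mixtures. Indeed, with $x_k=\Lambda_\gamma(q_{t,k},\ell_t)$,

$$
\Lambda_\gamma\Big(\sum_k\omega_kq_{t,k},\ell_t\Big)=\Lambda_\gamma(\omega,x).
$$

It therefore suffices to run our algorithms on $\Theta=[K]$, with point masses as experts.

### 5.2 Rank-weighted losses

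For $p>2$, let

$$
S_p(q,\ell)=\int_0^1\varphi_p\big(q(\ell>x)\big)\,dx,\qquad\varphi_p(s)=s+\tfrac12\big(|s-\tfrac12|^p-2^{-p}\big).
$$

This score is a weighted average of the posterior quantiles of the loss. Like the annealed loss, it gives extra weight to favorable parameter values.

**Theorem 8 (Intermediate rates).** *Let $a=p/(2p-2)$. With constants depending on $p$, we have $V(r)\asymp r^a$ for $r\le1$. In the ranges of Theorems 2 and 4,*

$$
\mathrm{Int}_T(K)\asymp T^{1-a}(\log K)^a,\qquad\mathrm{Sw}_{T,m}(K)\asymp T^{1-a}(m\log K)^a.
$$

Every exponent of $T$ in $(0,1/2)$ therefore occurs for a Bayesian score.

## 6 Conclusion

**Summary.** The value of information determines the minimax interval and switching regrets of a score. For bounded scores, it also determines all achievable trade-offs between interval lengths. Nonstationarity adds the sum of the two-expert static regrets over dyadic time scales.

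**Future work.** Our algorithms need $V$, $\delta$ and a way to find the report in Assumption 1, and we make no general claim about running time. Remark 6 shows that the formula of Theorem 5 must change for unbounded scores. Finally, our lower bounds allow arbitrary expert reports, and experts produced by a particular update rule may be cheaper to aggregate.

## Appendix A. Supporting lemmas

### A.1 Proof of Lemma 1

Write $f=-\lambda\log\sum_iw_ie^{-g_i/\lambda}$. Given $P$, draw $Y\sim P$ and then $U$ with $\Pr(U=i\mid y)=w_ie^{(f(y)-g_i(y))/\lambda}$. The conditional laws $P_i$ of $Y$ form an experiment, and

$$
\mathbb E_Pf=\mathbb Eg_U(Y)+\lambda\,\mathbb E\log\frac{\Pr(U\mid Y)}{w_U}\ge\mathbb EH(P_U)+\lambda I\ge H(P)-\delta(\lambda).
$$

Conversely, take any experiment $(w_u,P_u)$, and let $g_u$ be scores of nearly optimal reports for $P_u$. The Gibbs variational inequality gives $\mathbb E_Pf\le\sum_uw_u\mathbb E_{P_u}g_u+\lambda I$. If $f+x$ is always attainable, it follows that $x\ge\mathrm{val}-\lambda I$. ∎

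### A.2 Reduction to pairs

Define

$$
J(P,Q)=H\Big(\frac{P+Q}2\Big)-\frac{H(P)+H(Q)}2.
$$

The same expression with $\mathrm{Ent}$ in place of $H$ is the Jensen–Shannon divergence $\mathrm{JS}(P,Q)$. Call $(P,Q)$ *regular* if $Q\le3P$.

**Lemma 9.** *Let $c_0=1/225$. For every $r\in(0,1]$, there is a random regular pair, taking finitely many values, such that*

$$
\mathbb E\chi^2(Q\|P)\le r,\qquad\mathbb EJ(P,Q)\ge c_0V(r).
$$

**Proof.** Suppose not. Set $v=c_0V(r)$ and $\lambda=64v/r$.

**Step 1: A bound for all pairs.** Every regular pair satisfies $J\le v+v\chi^2/r$. This is immediate if $\chi^2\le r$. Otherwise, use the pair with probability $r/\chi^2$, and a pair of equal distributions with the remaining probability.

For a regular pair, Pinsker's inequality at each outcome gives

$$
\mathrm{JS}(P,Q)\ge\sum_y\frac{(P(y)-Q(y))^2}{4(P(y)+Q(y))}\ge\frac{\chi^2(Q\|P)}{16}.
$$

Thus $\Gamma:=J-\lambda\,\mathrm{JS}$ is at most $v$ on regular pairs. For an arbitrary pair with midpoint $M$,

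$$
\Gamma(P,Q)=\Gamma(M,P)+\Gamma(M,Q)+2\Gamma\Big(\frac{M+P}2,\frac{M+Q}2\Big).
$$

All three pairs on the right are regular. Hence $\Gamma\le\eta:=4v$ for every pair.

**Step 2: The convex envelope.** On the simplex over a fixed finite subset of $\mathcal Y$, put $F=H-2\lambda\,\mathrm{Ent}$. Let $\check F$ be its convex envelope, and let $D=\sup(F-\check F)$, which is finite. Every experiment in this simplex has $\mathrm{val}-2\lambda I\le D$. We will show that $D\le24\eta$.

By Step 1, the value of $F$ at a midpoint exceeds the average of its endpoint values by at most $\eta$. This implies

$$
F(\theta Q_1+(1-\theta)Q_0)\le\theta F(Q_1)+(1-\theta)F(Q_0)+2\eta\qquad(0\le\theta\le1). \tag{7}
$$

Indeed, let $z$ be the maximum excess of $F$ over this chord. A maximizer is the midpoint of the nearer endpoint and another point of the segment, so $z\le z/2+\eta$.

Fix $P$ and restrict to the face of distributions supported within its support. Subtract from $H$ an affine function supporting $\check F$ at $P$. This changes neither $J$ nor $F-\check F$. Now $F\ge0$ on the face and $\check F(P)=0$. By continuity and Carathéodory's theorem, $P=\sum_uw_uP_u$ with $F(P_u)=0$ for every $u$.

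We need three facts.

(a) *If $Q\ll P_u$, then $F(Q)\le2\lambda\,\mathrm{KL}(Q\|P_u)$.* The segment from $Q$ to $P_u$ extends beyond $P_u$ within the face. Along it, the concave function $H$ lies above $2\lambda\,\mathrm{Ent}$ and touches it at $P_u$, where the entropy is differentiable. Any supporting line of $H$ there is therefore the tangent of $2\lambda\,\mathrm{Ent}$. This gives $H(Q)\le-2\lambda\,\mathbb E_Q\log P_u$.

(b) *On the face, $F(Q)\le D+2\lambda\,\mathrm{KL}(Q\|P)$.* Decompose $Q=\sum_uw'_uQ_u$, where $w'_uQ_u=w_uP_uQ/P$. By (a) and the chain rule,

$$
\check F(Q)\le2\lambda\sum_uw'_u\mathrm{KL}(Q_u\|P_u)\le2\lambda\,\mathrm{KL}(Q\|P).
$$

(c) *We have $\mathrm{JS}(P_1,P)\le\eta/\lambda\le1/16$.* For each $u$,

$$
0\le F\big((P_1+P_u)/2\big)\le\eta-\lambda\,\mathrm{JS}(P_1,P_u).
$$

Average over $u$ and use convexity of $\mathrm{JS}$.

**Step 3: A self-bounding inequality.** Split $P=\theta Q_1+(1-\theta)Q_0$ by setting

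$$
\theta Q_1=\frac{PP_1}{P+P_1},\qquad(1-\theta)Q_0=\frac{P^2}{P+P_1}.
$$

The chain rule, Pinsker's inequality and (c) give

$$
2(\theta-\tfrac12)^2+\theta\,\mathrm{KL}(Q_1\|P_1)+(1-\theta)\mathrm{KL}(Q_0\|P)\le\mathrm{KL}\Big(P\,\Big\|\,\frac{P+P_1}2\Big)\le\frac{2\eta}\lambda.
$$

In particular, $\theta\ge1/4$. Combining (7), (a) and (b) yields $F(P)-\check F(P)\le3D/4+6\eta$. Taking the supremum over $P$ gives $D\le24\eta$.

The finite subset was arbitrary, so $\delta(2\lambda)\le96v$. Hence $V(r)\le2\lambda r+96v=224v<V(r)$, a contradiction. ∎

### A.3 Bounded scores

Suppose $0\le S\le1$. Then every $P$ has an optimal report $a_P$. To obtain one, take a minimizing sequence whose scores converge on the support of $P$. Their pointwise upper limit is attainable, and Assumption 1 applies.

For a report $q$, write $Z=S(a_P,\cdot)-S(q,\cdot)$. An experiment has $\mathrm{val}=\sum_uw_u\mathbb E_{P_u}Z_u$, where $Z_u$ corresponds to $q=a_{P_u}$. The Donsker–Varadhan inequality therefore gives

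$$
\delta(\lambda)\le\sup_{P,q}\ \lambda\log\mathbb E_Pe^{Z/\lambda}. \tag{8}
$$

The next lemma is a form of the link between mixability and the central condition in van Erven et al. (2015).

**Lemma 10.** *For $\lambda\ge1$ and $s\ge4$,*

$$
\mathbb E_Pe^{Z/(s\lambda)}\le\exp\Big(\frac{6\delta(\lambda)}{s^2\lambda}\Big). \tag{9}
$$

*For $n\ge1$ and $N\ge16n$,*

$$
V(1/N)\le\frac7{V(1)}\sqrt{\frac nN}\;V(1/n). \tag{10}
$$

**Proof.** Put $z=Z/\lambda\in[-1,1]$. Optimality of $a_P$ gives $\mathbb E_Pz\le0$. Lemma 1, applied to $a_P$ and $q$ with equal weights, gives

$$
\mathbb E_P\Big[\frac z2+\frac{z^2}9\Big]\le\mathbb E_P\log\frac{1+e^z}2\le\frac{\delta(\lambda)}\lambda.
$$

Inequality (9) follows by taking expectations in

$$
e^{z/s}\le1+\frac zs+\frac{2z^2}{3s^2}=1+\frac6{s^2}\Big(\frac z2+\frac{z^2}9\Big)+\Big(\frac1s-\frac3{s^2}\Big)z.
$$

By (8) and (9), $\delta(s\lambda)\le6\delta(\lambda)/s$. Take $s=\sqrt{N/n}$ and $\lambda=nV(1/n)/V(1)$. Then $V(1/N)\le s\lambda/N+6\delta(\lambda)/s$, and (2) gives (10). ∎

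## Appendix B. Proofs for Section 4

### B.1 Hard streams

We write as though the infimum defining $H$ is attained. Otherwise, use reports within $\xi$ of the infimum and let $\xi\to0$. All horizons here are finite, so the bounds are unaffected.

A *test round at level $r$ in state $\sigma\in\{0,1\}$* proceeds as follows. Draw a fresh pair $(P,Q)$ from Lemma 9. Experts labelled $0$ report optimally for $P$, and experts labelled $1$ report optimally for $Q$. Draw the outcome from $P$ if $\sigma=0$, and from $Q$ if $\sigma=1$.

The learner's conditional expected regret against label $\sigma$ is $e_\sigma$, where

$$
e_0=\mathbb E_PS(q_t,\cdot)-H(P),\qquad e_1=\mathbb E_QS(q_t,\cdot)-H(Q).
$$

Both are nonnegative, and $e_0+e_1\ge2J(P,Q)$.

Consider $n$ such rounds with a common state. Let $\mathbb P_\sigma$ be their law, and let $\rho_t$ be the likelihood ratio of state $1$ to state $0$ after $t$ rounds. Under $\mathbb P_0$, this is a martingale with $\rho_t\le3\rho_{t-1}$ and $\mathbb E_0\rho_t^2\le e^{tr}$.

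Put $M=2e^{nr}$. Markov's inequality gives $\mathbb P_1(\rho_{t-1}>M)\le1/2$. Therefore

$$
\mathbb E_1e_{1,t}+M\,\mathbb E_0e_{0,t}\ge\mathbb E_1\big[(e_{0,t}+e_{1,t})\mathbf 1\{\rho_{t-1}\le M\}\big]\ge c_0V(r).
$$

Summing over rounds gives

$$
\mathbb E_1\sum_{t\le n}e_{1,t}+2e^{nr}\,\mathbb E_0\sum_{t\le n}e_{0,t}\ge c_0\,nV(r). \tag{11}
$$

**Lemma 11.** *Let $T\ge\lfloor\log_2K\rfloor$. There are random streams of length $T$ on which every strategy has expected regret*

1. *$\gtrsim TV(\log K/T)$ against a fixed expert;*
2. *$\gtrsim\alpha(T)$ against a sequence of experts with at most one switch.*

**Proof. Step 1: The static term.** Let $m=\lfloor\log_2K\rfloor$ and $n=\lfloor T/m\rfloor$. Play $m$ blocks of $n$ test rounds at level $1/n$, with independent uniform states. Let the experts realize all $2^m$ sequences of block labels. By (11), the expected regret against the expert matching the states is at least

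$$
\frac{c_0}{4e}\,mnV(1/n)\gtrsim TV(\log K/T).
$$

Here and below, fill unused rounds with a fixed outcome for which every expert reports optimally. These rounds contribute nonnegative regret.

It remains to force regret $\gtrsim\sum_{t\le T}V(1/t)$ with one switch. For $T<24$, the static bound suffices. Otherwise, let $d\ge1$ be the largest integer with $2\cdot12^d\le T$.

**Step 2: One trial.** Give the experts fixed labels, using both labels. A trial has a hidden state $\sigma$, equal to $1$ with probability $\pi=6^{-d}$. It has stages $j=0,\dots,d-1$.

Stage $j$ plays test rounds in state $\sigma$ at level $12^{-j}/5$. It stops after $12^j$ rounds, or as soon as its own likelihood ratio exceeds $2$. The final ratio $\rho$ is at most $6$. If $\sigma=1$, the trial proceeds to the next stage. If $\sigma=0$, it proceeds with probability $\rho/6$ and otherwise ends.

The record of a stage, together with the decision to proceed, has likelihood ratio exactly $6$. Hence any record $x$ of the trial just before an outcome in stage $j$ satisfies

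$$
\mathbb P_1(x)\le2\cdot6^j\,\mathbb P_0(x)\le\frac{1-\pi}\pi\,\mathbb P_0(x).
$$

Its contribution to the expected regret against label $\sigma$ is therefore

$$
\pi\mathbb P_1(x)e_1+(1-\pi)\mathbb P_0(x)e_0\ge2\pi\,\mathbb P_1(x)J(P,Q).
$$

In state $1$, every stage is reached. By optional stopping, the probability that a given stage then ends early is at most

$$
\mathbb E_0[\rho\,\mathbf 1\{\rho>2\}]\le2\,\mathbb E_0(\rho-1)^2\le2(e^{1/5}-1)<\tfrac12.
$$

Each pair is drawn independently of the preceding record. The expected regret of one trial is thus at least

$$
\frac{\pi c_0}5\sum_{j<d}12^jV(12^{-j}). \tag{12}
$$

In state $0$, stage $j$ is reached with probability $6^{-j}$, because $\mathbb E_0\rho=1$. The expected length of a trial is at most $\sum_{j<d}12^j(\pi+6^{-j})\le2^{d+1}$. Its length never exceeds $12^d$.

**Step 3: Repeated trials.** Run up to $6^{d-1}$ independent trials. Start one only if no earlier trial had state $1$ and at most $12^d$ rounds have elapsed. All started trials finish by time $T$.

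By the union bound and Markov's inequality, each trial is started with probability at least $1-\frac16-\frac13=\frac12$. Conditionally on the earlier trials, (12) applies to it.

The comparator follows label $0$ until a trial in state $1$ begins, and label $1$ afterwards. The expected regret against it is at least

$$
\frac{c_0}{60}\sum_{j<d}12^jV(12^{-j})\gtrsim\sum_{t\le T}V(1/t).
$$

The last inequality uses $T<12^{d+2}$ and monotonicity of $V$. ∎

### B.2 Proof of Theorem 2

Regret against one switch is at most twice the maximal interval regret. Lemma 11 therefore gives the lower bound. For the upper bound, first let $T=2^d$.

**Step 1: A deterministic inequality.** Define

$$
C_0=\delta(\mu_0),\qquad C_h=C_{h-1}+\mu_{h-1}\log2+3\cdot2^{h-1}\delta(\mu_{h-1}).
$$

We claim that every block $B=(a,b]$ of length $2^h$ satisfies

$$
F_B(t)\le M_B(t)+C_h\qquad(t\le b), \tag{13}
$$

whatever the real values of $G(1),G(2),\dots$. This is immediate for $h=0$ and for $t\le a$.

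For $h\ge1$, write $\mu=\mu_{h-1}$. By induction and (3), both $F_{B'}-M_{B'}$ and $F_{B''}-M_{B''}$ are at most $C_{h-1}+2^{h-1}\delta(\mu)$. Moreover, $M_{B,k}=\min\{M_{B',k},M_{B'',k}\}$, so

$$
\operatorname{smin}_\mu(M_{B'},M_{B''})\le\operatorname{smin}_\mu(M_{B,1},\dots,M_{B,K})+\mu\log2\le M_B+\mu\log2.
$$

The last step uses $\mu\le\mu_h$. Substituting into (4) proves (13).

Writing $F=F_{(0,T]}$, we obtain

$$
F(t)\le X_{s,k}(t)+\mu_d\log K+C_d\qquad(0\le s<T,\ k\in[K]). \tag{14}
$$

**Step 2: The fixed point.** Fix the history before round $t$ and the current expert reports. Write $F(t)-F(t-1)=\psi(x,y)$, where $y$ is the outcome and $x$ is the increment of $G$.

By construction, $\psi(\cdot,y)$ is continuous and nondecreasing. It is bounded above by (14) with $s=t-1$, because $X_{t-1,k}(t)$ does not involve $x$.

If $g$ is attainable, so is $y\mapsto\psi(g(y),y)$. This follows by induction on the block length. Before a block begins, its increment is $g$. In the base case and in (3), each $M_{\cdot,k}$ has increment $S(q_{t,k},\cdot)$, so Lemma 1 applies. It applies again in (4).

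Now set

$$
g^0(y)=\max\Big\{S(q_{t,1},y),\ \sup_x\psi(x,y)\Big\},\qquad g^{i+1}(y)=\psi(g^i(y),y).
$$

These functions are attainable and decrease pointwise. They are bounded below at $y$ by $\inf_qS(q,y)$. Their limit $g_t$ is attainable, since our distributions are finitely supported. By continuity, $\psi(g_t(y),y)=g_t(y)$. Hence $F(t)=G(t)$ for every $t$.

**Step 3: The bound.** The learner's score on $(s,t]$ is at most $G(t)-G(s)$. By (14), every interval therefore has regret at most $\mu_d\log K+C_d$.

Let $v=V(\log K/T)$. By (2) and monotonicity of $V(r)/r$,

$$
\mu_d\log K\le Tv,\qquad\mu_h\le2^hV(2^{-h}),\qquad\delta(\mu_h)\le V(2^{-h})+v.
$$

Also $\sum_{h\le d}2^hV(2^{-h})\le2\sum_{t\le T}V(1/t)$. Thus

$$
\mu_d\log K+C_d\le5Tv+(7+2\log2)\sum_{t\le T}V(1/t)\le9\alpha(T).
$$

Rounding $T$ up to a power of two costs at most a factor of $2$. ∎

### B.3 Proof of Corollary 3

By Lemma 1, the learner can follow the increments of $\operatorname{smin}_\lambda(L_1(t),\dots,L_K(t))+t\delta(\lambda)$. Its static regret is then at most $\lambda\log K+T\delta(\lambda)$. Optimizing $\lambda$ and using Lemma 11 gives $\mathrm{Stat}_T(K)\asymp TV(\log K/T)$.

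Put $x_j=2^jV(2^{-j})\asymp\mathrm{Stat}_{2^j}(2)$ and $s_j=\sum_{i\le j}x_i$. The first claim follows from $\sum_{t\le T}V(1/t)\asymp s_{\lfloor\log_2T\rfloor}$.

The ratio in the second claim is bounded exactly when $s_j\le Cx_j$ for some $C>1$ and all $j$. In that case $s_{j-1}\le(1-1/C)s_j$, so $x_i\le C(1-1/C)^{j-i}x_j$ for $i\le j$. This is the stated polynomial growth. Conversely, that growth bounds $s_j/x_j$ by a geometric series. ∎

### B.4 Proof of Theorem 4

**Step 1: The scales.** Write $a_i=\alpha(n_i)$ and $\epsilon_i=a_i/n_i$. Both inequalities in (5) hold at every step except possibly the last. Hence

$$
\sum_{j\le i}a_j\le3a_i,\qquad\sum_{j\ge i}\epsilon_j\le3\epsilon_i. \tag{15}
$$

We claim that each $n\le T$ has a *class* $j$ satisfying

$$
a_j+n\epsilon_j\le5\alpha(n). \tag{16}
$$

For $n=T$, take $j=d$. Otherwise, let $n_i\le n<n_{i+1}$. If $\alpha(n)/n>\epsilon_i/2$, take $j=i$.

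In the remaining case, $n_{i+1}-1$ satisfies the second inequality in (5), so it fails the first. Then $a_{i+1}\le2\alpha(n_{i+1}-1)\le4a_i\le4\alpha(n)$. Since $n\epsilon_{i+1}\le\alpha(n)$, we can take $j=i+1$.

**Step 2: The layers.** Replacing $K$ by $K+1$ at most doubles $\alpha$. By Theorem 2, the regret of layer $i$ against any of its experts on an interval $\mathcal I$ is at most $36(2a_i+\epsilon_i|\mathcal I|)$.

Fix a partition and a comparator expert for each segment. Assign to each segment $\mathcal I$ the class $j(\mathcal I)$ of its length. Let $m_i$ count the segments of class at least $i$. Let $T_i$ be the total length of the segments of class at most $i$, and let $R_i$ be the total regret of layer $i$ on those segments.

The segments of class below $i$ form at most $m_i+1$ intervals. On these intervals, compare layer $i$ with layer $i-1$. On each segment of class $i$, compare it with the comparator. With $R_{-1}=0$, this gives

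$$
R_i\le R_{i-1}+36\{2a_i(2m_i+1)+\epsilon_iT_i\}.
$$

Summing and using (15), (16) and subadditivity,

$$
R_d\lesssim\alpha(T)+\sum_{\mathcal I}\big(a_{j(\mathcal I)}+|\mathcal I|\epsilon_{j(\mathcal I)}\big)\lesssim\sum_{\mathcal I}\alpha(|\mathcal I|).
$$

**Step 3: The minimax rate.** Let $n=\lfloor T/m\rfloor$. The claimed rate is of order $m\alpha(n)$. The upper bound follows from $\alpha(|\mathcal I|)\le(1+|\mathcal I|/n)\alpha(n)$.

For the lower bound, concatenate $\lceil m/2\rceil$ independent streams of length $n$ from Lemma 11, and fill the remaining rounds as in its proof. The combined comparator has at most $2\lceil m/2\rceil-1\le m$ switches, and the expected regrets add. ∎

### B.5 Proof of Theorem 5

Constants in this proof may depend on a lower bound for $V(1)$.

**Step 1: Attainability.** Let $\phi(x,y)$ be the left side of (6). It is convex in $x$ and has positive derivative. For any $P'$, inequality (9) with $s=4$ gives

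$$
\mathbb E_{P'}\phi\big(S(a_{P'},Y),Y\big)\le\sum_{h,k}W_{h,k}.
$$

The right side equals $\phi(g_t(y),y)$ for every $y$. By convexity,

$$
\mathbb E_{P'}\Big[\partial_x\phi(g_t(Y),Y)\,\{S(a_{P'},Y)-g_t(Y)\}\Big]\le0.
$$

Given $P$, choose $P'(y)\propto P(y)/\partial_x\phi(g_t(y),y)$. Then $\mathbb E_Pg_t\ge\mathbb E_PS(a_{P'},\cdot)\ge H(P)$, so $g_t$ is attainable.

**Step 2: Upper bound.** The multiplicative update preserves the total weight. In each period of $N$ rounds, the total is halved once and receives additions summing to $\sum_h2^{d-h}Kw_h\le2$. It therefore never exceeds $4$.

Fix an interval $(s,t]$ of length $n$, an expert $k$, and a level $i\le d$ with $2^i\le n$. For $h\le i$, let $s_h$ be the first multiple of $2^h$ that is at least $s$. Then $s_0=s$, $s_{h+1}-s_h\in\{0,2^h\}$ and $s_i<t$. Let $u_h\ge0$ be the value of $\log(W_{h,k}/w_h)$ just after sharing at time $s_h$.

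For $h<i$, we claim

$$
\sum_{s_h<\tau\le s_{h+1}}\{g_\tau(y_\tau)-S(q_{\tau,k},y_\tau)\}\le4\lambda_h(u_{h+1}-u_h+\log32)+2^{h+1}\delta(\lambda_h). \tag{17}
$$

Suppose first that $s_{h+1}>s_h$. No sharing step strictly between these times reduces $W_{h,k}$. At time $s_{h+1}$, at least one eighth of it ends up in $W_{h+1,k}$. Since $w_{h+1}=4w_h$, this proves (17).

If $s_{h+1}=s_h$, the sum is empty. After that sharing step $W_{h+1,k}\ge W_{h,k}/2$, so the right side is nonnegative.

On $(s_i,t]$, at most $n2^{-i}$ sharing steps reduce $W_{i,k}$, each by a factor of at most $4$. The corresponding sum is therefore at most

$$
4\lambda_i\{\log(4/w_i)-u_i+n2^{-i}\log4\}+2n\delta(\lambda_i).
$$

Add this to (17) over $h<i$. The terms containing the $u_h$ sum to

$$
-4\lambda_0u_0-4\sum_{h=1}^i(\lambda_h-\lambda_{h-1})u_h\le0.
$$

It follows that

$$
\mathcal R((s,t])\lesssim\sum_{\tau\le n}V(1/\tau)+\lambda_i(\log K+d-i)+nV(2^{-i}).
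$$

Put $L=\log(K+N/n)$ and $r=1/N+L/n$. If $r>1/2$, the trivial bound $n\lesssim nV(r)$ suffices. Otherwise, choose $i$ with $2r\le2^{-i}<4r$. Then $2^i\le\min\{n,N\}$ and $d-i\le\log_2(4Nr)\lesssim L$. Finally, $\lambda_iL\lesssim LV(r)/r\le nV(r)$. This proves part 1.

**Step 3: Lower bound.** Theorem 2 gives $b(n)\gtrsim\alpha(n)$ when $n\ge\log_2K$. For smaller $n$, apply it with $2^n$ experts and use $V\le1$ to reach the same conclusion.

Let $\varepsilon=b(T)/T>0$, and let $N$ be the least power of two with $V(1/N)\le\varepsilon$. It exists by (10). Splitting intervals gives $b(T)\le\lceil T/n\rceil b(n)$, so $b(n)\ge nV(1/N)/2$.

By subadditivity of $V$, it remains to prove $b(n)\gtrsim nV(\log(N/n)/n)$ when $N/n$ exceeds a large constant. In that case $N>1$, so $\varepsilon<2V(1/N)$. Set

$$
r=\min\Big\{1,\frac{\log(N/n)}{4n}\Big\}\ge\frac1n.
$$

Play $\lfloor T/n\rfloor$ blocks of $n$ test rounds at level $r$, all in state $0$. The expected sum of $e_0$ is at most $b(T)$. On some block it is therefore at most $2\varepsilon n$.

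Change that block to state $1$, and apply (11) conditionally on the earlier blocks. By (10),

$$
b(n)\ge c_0nV(r)-8n(N/n)^{1/4}V(1/N)\ge nV(r)\Big\{c_0-\frac{56}{V(1)}\Big(\frac nN\Big)^{1/4}\Big\}.
$$

For large $N/n$, this is at least $c_0nV(r)/2$. Finally, $V(r)\gtrsim V(\log(N/n)/n)$, where we use $V\le1$ if $r=1$. ∎

## Appendix C. Proofs for Section 5

Both lower bounds use one experiment. Fix a nonempty proper subset $A\subset\Theta$. On the outcomes $\mathbf 1_A$ and $1-\mathbf 1_A$, each score takes the values $f(q(A))$ and $f(1-q(A))$ for a convex function $f$.

Let $P_\pm$ give these outcomes probabilities $\frac12\pm\eta$ and $\frac12\mp\eta$, where $\eta=\sqrt r/2$. The equally weighted experiment has $I\le4\eta^2=r$. Its mean has Bayes risk $f(1/2)$. Using the reports with $q(A)=\frac12\mp u$ gives, for $0\le u\le1/2$,

$$
V(r)\ge\eta\{f(\tfrac12+u)-f(\tfrac12-u)\}-\Big\{\frac{f(\frac12+u)+f(\frac12-u)}2-f(\tfrac12)\Big\}. \tag{18}
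$$

### C.1 Proof of Theorem 7

For any score in $[0,1]$, Pinsker's inequality gives

$$
\mathrm{val}\le\sum_uw_u(\mathbb E_P-\mathbb E_{P_u})S(a_{P_u},\cdot)\le\sqrt{I/2}.
$$

Hence $V(r)\le\sqrt{r/2}$. For $\gamma>0$, the map $q\mapsto e^{-\gamma\Lambda_\gamma(q,\ell)}$ is affine, as Jun and Ohn observe. Lemma 1 then gives $\delta(1/\gamma)=0$, so $V(r)\le r/\gamma$.

For the lower bound, $f(x)=-\gamma^{-1}\log(1-(1-e^{-\gamma})x)$, with $f(x)=x$ when $\gamma=0$. We have $\frac12\le f'\le2$ and $f''=\gamma(f')^2\le4\gamma$. By (18),

$$
V(r)\ge\max_{0\le u\le1/2}(\eta u-2\gamma u^2)\gtrsim\min\{\sqrt r,r/\gamma\}.
$$

The sum $\sum_{t\le T}V(1/t)$ is thus of order $\sqrt T$ if $\gamma^2T\le1$, and of order $\gamma^{-1}(1+\log(\gamma^2T))$ otherwise. Substitution into Theorems 2 and 4 completes the proof. ∎

### C.2 Proof of Theorem 8

Here $f=\varphi_p$, so (18) gives $V(r)\ge2\eta u-u^p/2$. Taking $u=\eta^{1/(p-1)}/2$ yields $V(r)\gtrsim r^a$.

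For the upper bound, fix $P$ and $q$, and write $\Delta(x)=a_P(\ell>x)-q(\ell>x)$. Since $|\varphi_p'|\le3/2$, we have $|Z|\le\frac32\int_0^1|\Delta|$. Clarkson's inequality gives

$$
\frac{\varphi_p(s)+\varphi_p(s')}2-\varphi_p\Big(\frac{s+s'}2\Big)\ge2^{-p-1}|s-s'|^p.
$$

Under $P$, the report $(a_P+q)/2$ is no better than $a_P$. Consequently,

$$
-\mathbb E_PZ\gtrsim\mathbb E_P\int_0^1|\Delta|^p\gtrsim(\mathbb E_PZ^2)^{p/2}.
$$

For $\lambda\ge1$, inequality (8) now gives

$$
\delta(\lambda)\le\sup_{P,q}\{\mathbb E_PZ+\mathbb E_PZ^2/\lambda\}\lesssim\lambda^{-p/(p-2)}.
$$

Taking $\lambda=r^{a-1}$ proves $V(r)\lesssim r^a$. Since $a<1$, we have $\sum_{t\le T}t^{-a}\asymp T^{1-a}$, and Theorems 2 and 4 give the stated rates. ∎
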